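# How Closely Do Large Factor Models Track Principal Component Regression? Optimal Rates, Exact Cost of Overfitting, and Non-Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong (2026) shows that a ridge estimator of the stochastic discount factor (SDF), fitted to all candidate Gaussian factors, resembles a ridge regression on the top $k$ principal components. The error is of order $\sqrt{T/r}$, where $T$ is the sample size and $r$ is the effective rank of the remaining components. We determine the optimal form of this comparison. After an explicit correction of the benchmark, the error at any fixed confidence level is $\sqrt{k/r}$ for the leading coefficients and $1/\sqrt r$ for the squared pricing error. No benchmark built from the leading components and the population moments does better. For the uncorrected benchmark, the rate for the squared pricing error improves to $T/r+1/\sqrt r$. The bounds hold conditionally on the leading components, whose distribution is arbitrary, and need only four moments of the others. They give a formula for the cost of overfitting, identify what is learned from weak factors, and cover negative penalties down to a threshold that cannot be lowered in general.

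## 1 Introduction

Ridge regression on a very large factor library is now a common way to estimate an SDF (Kozak et al., 2020; Didisheim et al., 2024). What do the many low-variance factors contribute to the fitted model? Theorem 1 of Xiong (2026) answers with a comparison. Up to an error of order $\sqrt{T/r}$, they raise the penalty on the top $k$ principal component (PC) factors and otherwise act like zero.

That result leaves three questions. First, must the approximation deteriorate as the sample grows? Second, what lies inside the error term, which hides both the cost of fitting noise and any gain from weak factors? Third, is Gaussianity needed? Xiong lists the last question as open.

### 1.1 Main Results

(i) **Optimal rates.** We adjust the penalty and scale of the principal component regression (PCR) benchmark, give it explicit weights on the weak factors, and add an explicit cost of overfitting. In Xiong's setting, at fixed confidence, the rates compare as follows (Corollary 1).

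| Quantity | Xiong (2026) | Here, same benchmark | Here, corrected benchmark |
|---|---|---|---|
| Top $k$ coefficients | $\sqrt{T/r}$ | $T/r+\sqrt{k/r}$ | $\sqrt{k/r}$ |
| Squared pricing error | $\sqrt{T/r}$ | $T/r+1/\sqrt r$ | $1/\sqrt r$ |

Theorem 2 gives lower bounds that match the last column. At confidence $1-Ce^{-cT}$ we recover Xiong's bounds.

(ii) **Weaker assumptions.** Theorem 1 allows the top factors to be heavy-tailed and serially dependent. The bottom factors need only satisfy conditional moment conditions of order four. The ratio $r/T$ need not be large.

(iii) **Sharp range of penalties.** For a flat spectrum, the theorem covers every penalty above the negative of the lower Marchenko–Pastur edge. Just below that value the pricing error diverges (Proposition 1).

### 1.2 Comparison to Prior Work

#### 1.2.1 Comparator-Based Bounds

Xiong's theorem builds on Shamir (2023), who allows arbitrary leading coordinates, and on the splitting arguments of Tsigler and Bartlett (2023) and Lecué and Shang (2024). Its proof bounds the fluctuation of the bottom Gram matrix in operator norm. The pricing error depends mainly on a few bilinear forms of that matrix, and these fluctuate less by a factor $\sqrt T$. To realize this gain, one must also compute the bias to the same precision.

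Kobak et al. (2020) show that adding noise features produces ridge regression in the limit, and Ullah and Welsh (2024) study convergence rates. Liao et al. (2023) observe that noise features shrink less than their mean Gram matrix suggests. Tsigler et al. (2025) analyze the equivalent two-class mixture problem up to constant factors, and show that a mean in the low-variance directions can be learned.

#### 1.2.2 Deterministic Equivalents

Didisheim et al. (2024) compute the limiting pricing error when $P/T$ converges. For regression, finite-sample deterministic equivalents appear in Han and Xu (2023), Cheng and Montanari (2024), and Misiakiewicz and Saeed (2024). Stark and Dörnemann (2026) work under four moments, and Cheng (2026) treats spectral filters, including negative ridge.

These results approximate the risk by a nonrandom number. Their accuracy is therefore limited by sampling noise in the top factors, which persists as $r\to\infty$ with $T$ fixed. Our benchmark carries that noise along, so our error vanishes in this limit.

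### 1.3 Additional Literature

Adding data one piece at a time while moving the penalty is an idea of Cheng and Montanari (2024), and Cheng (2026) uses a deterministic path for the penalty. They add observations. We add factors, starting from the realized top-$k$ regression.

Our eigenvalue bounds adapt the barrier method of Batson et al. (2012), as developed by Srivastava and Vershynin (2013), Yaskov (2014), and Chafaï and Tikhomirov (2018). The variational form of the barrier follows Allen-Zhu et al. (2015). Equation (3) below is that of Marchenko and Pastur (1967). Patil et al. (2024) and Zhao (2026) discuss the spectral edge as a limit to negative ridge in regression.

### 1.4 Mathematical Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. Sums without limits run over $k<j\le P$. The constants $c,C>0$, and those in $\lesssim$ and $O(\cdot)$, never depend on $T,P,k$.

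## 2 Model

### 2.1 SDF Estimation and Ridge Estimator

Ridge regression and its pricing error are invariant under rotations, so we work in PC coordinates. The test-period factors have mean $\mu\in\mathbb R^P$ and covariance $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_P)$, with $\lambda_1\ge\dots\ge\lambda_P>0$. The Hansen–Jagannathan distance of the SDF $1-\beta^\top F$ is
$$\delta(\beta)=\|\beta-\beta^*\|_\Gamma,\qquad \Gamma=\Lambda+\mu\mu^\top,\qquad \beta^*=\Gamma^{-1}\mu .$$
See Xiong (2026, Propositions 1 and 2). Given a $T\times P$ sample $\mathbb F$, the all-inclusive ridge estimator is
$$\hat\beta=\mathbb F^\top(\mathbb F\mathbb F^\top+TzI)^\dagger\mathbf 1 .$$

Fix $0\le k<P$. Let $X$ consist of the first $k$ columns of $\mathbb F/\sqrt T$, and let $\Gamma_k$ be the leading $k\times k$ block of $\Gamma$. Put $e=\mathbf 1/\sqrt T$, $\nu=\mu_{[k+1:P]}$, $D=\Lambda_{[k+1:P]}$, and
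$$\tau=\frac1T\sum\lambda_j,\qquad \sigma^2=\frac1T\sum\lambda_j^2,\qquad r=\frac{T\tau}{\lambda_{k+1}},\qquad \bar z=z+\tau .$$
The PCR estimator with penalty $x>0$ is $\hat\beta^{\rm PC}(x)=(X^\top(XX^\top+xI)^{-1}e,\ 0)$. Xiong's three bounds amount to
$$\|\hat\beta-\hat\beta^{\rm PC}(\bar z)\|_\Gamma\lesssim\varepsilon_\Sigma:=(\lambda_{k+1}+\sigma)/\bar z. \tag{1}$$

### 2.2 Data Generating Process

Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ columns of $\mathbb F$.

**Assumption 1 (Four moments).** For $j>k$, column $j$ of $\mathbb F$ is $\mu_j\mathbf 1+\sqrt{\lambda_j}\,\xi_j$. Conditionally on $\mathcal F_{j-1}$, the vector $\xi_j$ has mean zero and covariance $I_T$, and
$$\operatorname{Var}(\xi_j^\top B\xi_j\mid\mathcal F_{j-1})\le L\|B\|_F^2\quad\text{for all symmetric }B .$$

Independent standardized entries with fourth moments at most $K$ give $L=\max\{2,K-1\}$. The assumption places no restriction on the distribution of $X$.

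## 3 Theoretical Results: Pricing Error Bounds

### 3.1 Benchmarks in the PC Factor Space

**Definition 1 (Regular penalty).** For $\eta\in(0,1)$, the pair $(k,z)$ is *$\eta$-regular* if some $\kappa_0>0$ satisfies
$$z=\kappa_0-\frac1T\sum\frac{\lambda_j\kappa_0}{\lambda_j+\kappa_0},\qquad \frac1T\sum\frac{\lambda_j^2}{(\lambda_j+\kappa_0)^2}\le1-\eta,\qquad \varepsilon:=\frac{\lambda_{k+1}+\|\nu\|^2+\sigma}{\kappa_0}\le\frac1\eta. \tag{2}$$

The number $\varepsilon$ plays the role of $\varepsilon_\Sigma$, but it need not be small. For $\kappa>0$, define
$$R=(XX^\top+\kappa I)^{-1},\quad m=\frac{\operatorname{tr}R}T,\quad n=\frac{\operatorname{tr}R^2}T,\quad w_j=\frac1{1+m\lambda_j},\quad s=\frac1T\sum\lambda_j^2w_j^2 .$$

**Lemma 1.** *If $(k,z)$ is $\eta$-regular, then for every $X$ the equation*
$$\kappa=z+\frac1T\sum\lambda_jw_j \tag{3}$$
*has exactly one solution $\kappa\ge\kappa_0$. It satisfies $\kappa\le\bar z\le\kappa_0+\sigma^2/\kappa_0$ and $1-ns\ge\eta/(1+\varepsilon^2)$.*

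From now on $\kappa$ is this solution. Put $\chi=e^\top Re$, $\rho=\sum w_j\mu_j^2$, and $\theta=1/(1+\rho\chi)$. The **corrected benchmark** $\beta^\circ$ is
$$\beta^\circ_{[1:k]}=\theta\,\hat\beta^{\rm PC}_{[1:k]}(\kappa),\qquad \beta^\circ_j=\theta\chi w_j\mu_j\quad(j>k). \tag{4}$$
Let $H=\Gamma_k^{1/2}X^\top R$ and $V^\circ=\sum\lambda_j(\beta_j^\circ)^2$, and define
$$V=\frac{s\theta^2\|Re\|^2+V^\circ}{1-ns},\qquad \mathcal C=\Big(1+\frac{\|H\|_F^2}T\Big)V-V^\circ\ \ge0. \tag{5}$$
We call $\mathcal C$ the **cost of overfitting**. Like Xiong's benchmark, these objects use only the top-$k$ sample and population moments.

The norm $\|H\|$ measures the sensitivity of the top-$k$ regression to its response vector. Requiring it to be bounded replaces Xiong's condition that $k\le C_0T$ or $\bar z\gtrsim\lambda_1$.

### 3.2 Main Results: Optimal Comparator-Based Bounds

**Theorem 1.** *Let Assumption 1 hold and let $(k,z)$ be $\eta$-regular. Condition on any $X$ with $\|H\|\le1/\eta$. Fix $\pi\in(0,1)$ and a portfolio $d\in\mathbb R^P$, which may depend on $X$. If $T\ge C$, then the following hold with probability at least $1-\pi$, with constants depending only on $(\eta,L,\pi)$.*

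*(a) In the top $k$ PC factor space,*
$$\|\hat\beta_{[1:k]}-\beta^\circ_{[1:k]}\|_{\Gamma_k}\lesssim\varepsilon\,\|H\|_F/\sqrt T. \tag{6}$$

*(b) In the bottom $P-k$ PC factor space,*
$$\big|\,\|\hat\beta_{[k+1:P]}\|_D^2-V\big|\lesssim\varepsilon^2/\sqrt T. \tag{7}$$

*(c) Overall,*
$$|d^\top\Gamma(\hat\beta-\beta^\circ)|\lesssim\|d\|_\Gamma\,\varepsilon/\sqrt T, \tag{8}$$
$$\big|\delta^2(\hat\beta)-\delta^2(\beta^\circ)-\mathcal C\big|\lesssim\big(\delta(\beta^\circ)+\varepsilon\big)\,\varepsilon/\sqrt T. \tag{9}$$

*Suppose further that the $\xi_j$ are independent standard Gaussian vectors given $X$, and let $1\le t\le cT$. Replace $\|H\|_F$ by $\|H\|_F+\sqrt t$ in (6), and multiply the right sides of (7)–(9) by $\sqrt t$. These bounds hold with probability at least $1-Ce^{-t}$, with constants depending only on $\eta$.*

Note that $\|H\|_F\lesssim\sqrt{k\wedge T}$. The left side of (8) is the difference between the errors that the two SDFs make in pricing $d$. If $\delta_\circ=(\delta^2(\beta^\circ)+\mathcal C)^{1/2}$ is at least of order $\varepsilon$, then (9) gives $|\delta(\hat\beta)-\delta_\circ|\lesssim\varepsilon/\sqrt T$.

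The next result shows that no choice of benchmark improves (6) or (9) in general.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let the rows of $\mathbb F$ be i.i.d. $\mathcal N(\mu,\Lambda)$, with $T\ge C$ and $1\le k\le cT$. Suppose*
$$\lambda_1=\dots=\lambda_k=\bar z=\|\mu_{[1:k]}\|=1,\qquad\nu=0,\qquad\lambda_{k+1}\le\sigma\le c .$$
*Then for all measurable functions $b(X)\in\mathbb R^k$ and $q(X)\in\mathbb R$, with probability at least $0.9$,*
$$\|\hat\beta_{[1:k]}-b(X)\|_{\Gamma_k}\ge c\,\varepsilon\sqrt{k/T},\qquad|\delta^2(\hat\beta)-q(X)|\ge c\,\varepsilon/\sqrt T .$$

For example, take $z=0$ and $r$ bottom factors of variance $T/r$, with $r/T$ large. The lower bounds are then of order $\sqrt{k/r}$ and $1/\sqrt r$.

### 3.3 Interpretations of the Main Results

We now specialize to Xiong's assumptions.

**Corollary 1.** *Let the rows of $\mathbb F$ be i.i.d. $\mathcal N(\mu,\Lambda)$, with $\mu^\top\Lambda^{-1}\mu\le C_{\rm NA}$ and $T\ge C$. Suppose that $k\le T/2$ or $\bar z\gtrsim\lambda_1$.*

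*(a) If $\bar z>0$ and $\varepsilon_\Sigma\le1/4$, then $(k,z)$ is $\eta$-regular for a constant $\eta$, and $\varepsilon\asymp\varepsilon_\Sigma$. With probability at least $1-Ce^{-cT}$, both $\|H\|\lesssim1$ and (1) hold.*

*(b) If $r\ge256T$ and $z\ge-\tau/2$, then (a) applies. For $1\le t\le cT$, with probability at least $1-Ce^{-t}$,*
$$\|\hat\beta_{[1:k]}-\beta^\circ_{[1:k]}\|_{\Gamma_k}\lesssim\sqrt{\frac{(k\wedge T)+t}r},\qquad|\delta^2(\hat\beta)-\delta^2(\beta^\circ)-\mathcal C|\lesssim\sqrt{\frac tr}.$$
*After adding $T/r$ to the right sides, both bounds hold with $\hat\beta^{\rm PC}(\bar z)$ in place of $\beta^\circ$ and $0$ in place of $\mathcal C$.*

The bottom factors thus have four effects. They raise the penalty to $\kappa$, which is below $\bar z$. They scale the leading coefficients by $\theta$. They receive the systematic weights in (4). Finally, they add noise whose cost is $\mathcal C$.

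## 4 Applications of Pricing Error Bounds

### 4.1 Role of Noise Factors

If $\nu=0$, then $\beta^\circ=\hat\beta^{\rm PC}(\kappa)$, and Theorem 1 gives
$$\delta^2(\hat\beta)=\delta^2(\hat\beta^{\rm PC}(\kappa))+\Big(1+\frac{\|H\|_F^2}T\Big)\frac{s\|Re\|^2}{1-ns}+O\Big(\frac\varepsilon{\sqrt T}\Big).$$
The middle term is the loss from noise factors that remains after their effect on the penalty is accounted for.

### 4.2 Role of Weak Factors

By (4), each weak factor receives a systematic weight with the sign of its premium. This can outweigh the cost of overfitting.

Take $k=0$, $\Lambda=I$, $P=\gamma T$ with $\gamma\ge2$, $z=0$, and $\|\mu\|^2=M$ fixed. Then $\kappa=\gamma-1$, $\theta=\gamma/(\gamma+M)$, $\beta^\circ=\mu/(\gamma+M)$, and $V=\theta/(\gamma-1)$. Hence
$$\delta^2(\hat\beta)-\delta^2(0)=\theta^2+\frac\theta{\gamma-1}-1+O(P^{-1/2})=\frac{1-2M}\gamma+O(\gamma^{-2}+P^{-1/2}).$$
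For $T\ll P\ll T^2$, keeping the weak factors helps if their total squared Sharpe ratio exceeds $1/2$, and hurts if it is below $1/2$. Bound (1) is of order $\gamma^{-1/2}$ here and cannot determine the sign.

### 4.3 Negative Ridge

**Proposition 1.** *Let $\mathbb F$ have i.i.d. standard Gaussian entries. Take $k=1$, fix $z$, and let $T\to\infty$ with $P/T\to\gamma>1$.*

*If $z>-(\sqrt\gamma-1)^2$, then $(k,z)$ is eventually $\eta$-regular for a fixed $\eta$.*

*If $-\gamma<z<-(\sqrt\gamma-1)^2$, then $\delta(\hat\beta)\to\infty$ in probability, while $\varepsilon_\Sigma$ and $\delta(\hat\beta^{\rm PC}(\bar z))$ stay bounded.*

Theorem 1 of Xiong (2026) is stated for all $z>-\tau$. The proposition shows that this range must be narrowed. The narrower range $z>-\tau/2$ used in that paper's corollary is valid, by Corollary 1 above.

## 5 Discussions

Once the systematic effects of the bottom factors are included, the sample size drops out of the rate at which a large factor model approaches its PCR benchmark.

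Two extensions remain open. Our constants depend on $\eta$, so we do not describe penalties that approach the spectral edge. Also, Assumption 1 generally excludes a volatility process common to the bottom factors, and we have not verified it for random Fourier features. The results of Shamir (2023) suggest that common volatility calls for a weighted benchmark.

# Appendix

## A Proof of Lemma 1

By (2), $\bar z-\kappa_0=T^{-1}\sum\lambda_j^2/(\lambda_j+\kappa_0)\in[0,\sigma^2/\kappa_0]$.

Let $\psi(\kappa)=\kappa-T^{-1}\sum\lambda_jw_j$, so that $\psi'=1-ns$. Since $m\le1/\kappa$, we have $\psi(\kappa_0)\le z$. Since $w_j\le1$, we have $\psi(\bar z)\ge z$. So (3) has a solution in $[\kappa_0,\bar z]$.

At any solution $\kappa\ge\kappa_0$, the inequalities $\kappa n\le m\le1/\kappa_0$ give
$$\kappa(1-ns)\ge\kappa-ms=z+\frac1T\sum\lambda_jw_j^2\ge z+\frac1T\sum\frac{\lambda_j\kappa_0^2}{(\lambda_j+\kappa_0)^2}=\kappa_0\Big(1-\frac1T\sum\frac{\lambda_j^2}{(\lambda_j+\kappa_0)^2}\Big)\ge\eta\kappa_0 .$$
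Thus $\psi'>0$ at every such solution, which forces uniqueness. The bound on $1-ns$ follows from $\kappa\le(1+\varepsilon^2)\kappa_0$. □

## B Proof of Theorem 1

### B.1 Definitions

We condition on $X$ throughout. Dividing the factors by $\sqrt{\kappa_0}$ and $z$ by $\kappa_0$ preserves the statement, so we take $\kappa_0=1$. Then $\|R\|\le1$, and $\lambda_{k+1}$, $\sigma$, $\|\nu\|^2$ and $\|\nu\|_D$ are all at most $\varepsilon\lesssim1$. For $j>k$, set
$$\omega=T^{-1/2},\quad g_j=\omega\sqrt{\lambda_j}\,\xi_j,\quad b_j=\lambda_jw_j/T,\quad q_j=|\mu_j|+\omega\sqrt{\lambda_j},\quad\alpha_j=\lambda_jq_j^2 .$$
Note that $\sum\alpha_j\le4\varepsilon^2$.

Let $G_j$ be the $T\times(P-k)$ matrix with columns $g_{k+1},\dots,g_j$ followed by zeros, and let $G=G_P$. Define
$$E_j=\sum_{k<i\le j}(g_ig_i^\top-b_iI),\qquad K_j=R^{-1}+E_j .$$
Then $K_k=R^{-1}$ and, by (3), $K_P=XX^\top+GG^\top+zI$. Each step exchanges a piece of the penalty for one centered factor. The means are restored in Section B.5.

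### B.2 Concentration Inequalities

**Lemma 2.** *For numbers $a_j>0$ and $h\ge4$, with probability at least $1-C(1+L)/h^2$,*
$$\max_j\Big\|\frac1T\sum_{k<i\le j}a_i(\xi_i\xi_i^\top-I)\Big\|\le4h\Big(\max_ja_j+\Big(\frac1T\sum a_j^2\Big)^{1/2}\Big).$$

*Proof.* Rescale so that the last factor equals one. Fix a sign, and let $Y_j$ be $\pm$ the $j$th partial sum. Define
$$\Psi(Y)=\min_{x>\lambda_{\max}(Y)}\{x+h^2T^{-1}\operatorname{tr}(xI-Y)^{-1}\}.$$
Then $\Psi\ge\lambda_{\max}$, $\Psi(0)=2h$, and $\Psi(Y+xI)=\Psi(Y)+x$.

At the minimizer for $Y_{j-1}$, the matrix $Q=(xI-Y_{j-1})^{-1}$ has $\operatorname{tr}Q^2=T/h^2$, and hence $\operatorname{tr}Q\le T/h$. Put $A_j=a_j\xi_j^\top Q\xi_j/T$ and $B_j=\xi_j^\top Q^2\xi_j/\operatorname{tr}Q^2$. Given $\mathcal F_{j-1}$,
$$\mathbb EA_j\le a_j/h\le1/4,\qquad\operatorname{Var}A_j\le La_j^2/(Th^2),\qquad\mathbb EB_j=1,\qquad\operatorname{Var}B_j\le L .$$
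By Chebyshev's inequality, all $A_j\le1/2$ except with probability $16L/h^2$. In that case $x$ remains feasible after the rank-one update, and the Sherman–Morrison formula gives
$$\Psi(Y_j)-\Psi(Y_{j-1})\le\pm\frac{a_j}T\Big(\frac{B_j}{1\mp A_j}-1\Big)\le\pm\frac{a_j}T(B_j-1)+\frac{2a_j}TA_jB_j .$$
The first terms sum to a martingale of variance at most $L$. The second terms are nonnegative, with total mean at most $2(1+L)/h$. By the inequalities of Doob and Markov, both partial sums stay below $h$ with the required probability. Take a union bound over the two signs. □

**Lemma 3.** *If $T\ge C$, then with probability at least $1-e^{-cT}$, we have $K_j\succeq(\eta^2/8)I$ for all $j$.*

*Proof.* Let $\kappa_1=1-\eta/4$ and $c_1=\eta^2/80$. Define
$$\phi(u)=c_1u+c_1e^{(u-1/\kappa_1)/c_1},\qquad\Phi(Y)=\max_{x<\lambda_{\min}(Y)}\{x-\phi(T^{-1}\operatorname{tr}(Y-xI)^{-1})\}.$$
Then $\Phi\le\lambda_{\min}$. The choice $x=-\kappa_1$ shows that $\Phi(0)\ge-\kappa_1-3c_1$.

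At the maximizer for $Y=G_{j-1}G_{j-1}^\top$, write $Q=(Y-xI)^{-1}$ and $u=\operatorname{tr}Q/T$. The first-order condition is $\phi'(u)\operatorname{tr}Q^2=T$. It gives $\operatorname{tr}Q^2\le T/c_1$ and $u^2\phi'(u)\le1$. The latter forces $u<1/\kappa_1$.

Put $A=g_j^\top Qg_j$ and $B=\xi_j^\top Q^2\xi_j/\operatorname{tr}Q^2$. With $x$ fixed, adding $g_jg_j^\top$ lowers $u$ by
$$\Delta=\frac{\lambda_jB}{T\phi'(u)(1+A)} .$$
So $\Phi$ increases by at least $I_j:=\phi(u)-\phi(u-\Delta)$. Since $0\le\phi''\le1/c_1$ to the left of $1/\kappa_1$,
$$0\le I_j\le\frac{\lambda_jB}T,\qquad I_j\ge\frac{\lambda_jB}{T(1+A)}-\frac{\Delta^2}{2c_1}.$$
Given $\mathcal F_{j-1}$, we have $\mathbb EB=1$, $\mathbb EB^2\le1+L$, $\mathbb EA\le\lambda_j/\kappa_1$, and $\operatorname{Var}A\lesssim\lambda_j^2/T$. Using $(1+A)^{-1}\ge(1+\mathbb EA)^{-1}-|A-\mathbb EA|$, we get
$$\mathbb E[I_j\mid\mathcal F_{j-1}]\ge\frac{\lambda_j\kappa_1}{T(\lambda_j+\kappa_1)}-\frac{C\lambda_j^2}{T^{3/2}} .$$
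The last terms sum to at most $c_1$ when $T\ge C$.

For $I\ge0$ and $h>0$, we have $\mathbb Ee^{-hI}\le\exp(-h\mathbb EI+h^2\mathbb EI^2/2)$. Also, $\sum\mathbb E[I_j^2\mid\mathcal F_{j-1}]\lesssim1/T$. Apply the maximal inequality to the resulting exponential supermartingale, with $h$ a small multiple of $T$. Except with probability $e^{-cT}$, no partial sum of the $I_j$ falls more than $c_1$ below its compensator. On that event,
$$\lambda_{\min}(G_jG_j^\top)\ge-\kappa_1-5c_1+\frac1T\sum_{k<i\le j}\frac{\lambda_i\kappa_1}{\lambda_i+\kappa_1}\quad\text{for all }j .$$

Next, $K_j=XX^\top+G_jG_j^\top+(z+\sum_{i>j}b_i)I$. Because $m\le1$, (2) gives
$$z+\sum_{i>j}b_i\ge1-\frac1T\sum_{k<i\le j}\frac{\lambda_i}{1+\lambda_i}.$$
Moreover,
$$\frac\lambda{1+\lambda}-\frac{\lambda\kappa_1}{\lambda+\kappa_1}\le\frac{1-\kappa_1}{\kappa_1}\frac{\lambda^2}{(1+\lambda)^2}.$$
Hence $\lambda_{\min}(K_j)\ge(1-\kappa_1)\big(1-(1-\eta)/\kappa_1\big)-5c_1\ge\eta^2/8$. □

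Let $\Omega_j\in\mathcal F_j$ be the event that, for all $k\le i\le j$,
$$K_i\succeq(\eta^2/8)I,\qquad\|E_i\|+\|G_iD^{1/2}\|+\|G_i\nu\|\le C_*\varepsilon. \tag{10}$$
For suitable $C_*=C_*(\eta,L,\pi)$ and $T\ge C$, we have $\mathbb P(\Omega_P)\ge1-\pi/2$. The first condition is Lemma 3. For $E_i$, apply Lemma 2 with $a_j=\lambda_j$, and use $\sum|\lambda_j/T-b_j|\le\sigma^2$. For $G_iD^{1/2}$, apply Lemma 2 with $a_j=\lambda_j^2$. For $G_i\nu$, apply Doob's inequality with $\mathbb E\|G\nu\|^2=\|\nu\|_D^2$.

### B.3 Algebraic Identities

Call a fixed tuple $(u,a,\ell,J,\iota)$ *admissible* if
$$\|u\|\le1,\qquad|a|\le1,\qquad\|R\ell\|\le1,\qquad\|JR\|\le1,\qquad\iota\in\{0,1\}.$$
Here $u,\ell\in\mathbb R^T$, and $J$ is any matrix with $T$ columns. The choice $J=I$ is allowed.

Let $y_j=K_j^{-1}(u-aG_j\nu)$, so that $y_k=Ru$. Let $v_j\in\mathbb R^{P-k}$ have entries $a\mu_i+g_i^\top y_j$ for $k<i\le j$, and zeros afterwards. Let $M_j$ be $J$ stacked above $\iota D^{1/2}G_j^\top$. Define
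$$U_j=\|J(y_j-y_k)\|^2+\iota\|v_j\|_D^2,\qquad N_j=\iota+\|M_jK_j^{-1}\|_F^2/T,$$
$$s_j=\frac1T\sum_{k<i\le j}\lambda_i^2w_i^2,\qquad f_j=\frac1{1-ns_j},\qquad V_j=f_j\Big(s_j\|y_k\|^2+a^2\sum_{k<i\le j}\lambda_iw_i^2\mu_i^2\Big).$$
Note that $N_k=\iota+\|JR\|_F^2/T$. Lemma 1 gives $f_j\lesssim1$, $f_j-f_{j-1}\lesssim1/T$, and $V_j\lesssim\varepsilon^2$. Subtracting consecutive values of $(1-ns_j)V_j$ yields
$$V_j-V_{j-1}=f_j\lambda_jw_j^2\Big(a^2\mu_j^2+\frac{\lambda_j}T\big(\|y_k\|^2+nV_{j-1}\big)\Big). \tag{11}$$

We have $K_j^{-1}=R(I-E_jK_j^{-1})$ and $y_j-y_k=-K_j^{-1}(E_jy_k+aG_j\nu)$. So, whenever (10) holds at index $j$,
$$\|y_j\|+\|K_j^{-1}\ell\|+\|M_jK_j^{-1}\|\lesssim1,\qquad U_j\lesssim\varepsilon^2. \tag{12}$$

Now work on $\Omega_{j-1}$. For $T\ge C$ we have $b_j\le\eta^2/16$. Thus
$$S:=(K_{j-1}-b_jI)^{-1}=K_{j-1}^{-1}(I+b_jS)$$
is positive definite, bounded, and $\mathcal F_{j-1}$-measurable. Also $K_j=S^{-1}+g_jg_j^\top\succ0$. Put
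$$h_j=a\mu_j+g_j^\top y_j,\qquad h_j^0=w_j(a\mu_j+g_j^\top y_{j-1}).$$
From $K_jy_j-K_{j-1}y_{j-1}=-a\mu_jg_j$ we obtain, in turn,
$$y_j-y_{j-1}=S\zeta_j,\qquad\zeta_j:=b_jy_{j-1}-h_jg_j, \tag{13}$$
$$h_j=\frac{a\mu_j+g_j^\top(I+b_jS)y_{j-1}}{1+g_j^\top Sg_j},\qquad h_j-h_j^0=w_j\big[b_jg_j^\top Sy_{j-1}-h_j(g_j^\top Sg_j-m\lambda_j)\big]. \tag{14}$$

### B.4 Analysis of the Path from $k$ to $P$

Write $\nu^w=(w_j\mu_j)_{j>k}$ and $\mathbb E_\Omega[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\Omega_P}]$.

**Lemma 4.** *Take an admissible tuple. Let $x=\nu$, or let $x=D^{1/2}o$ for a fixed vector $o$ with $\|o\|\le1$. Then*
$$\mathbb E_\Omega|\ell^\top(y_P-y_k)|\lesssim\varepsilon\omega,\qquad\mathbb E_\Omega|U_P-N_kV_P|\lesssim\varepsilon^2\omega,$$
$$\mathbb E_\Omega|x^\top(v_P-a\nu^w)|\lesssim\varepsilon\omega,\qquad\mathbb E_\Omega\|J(y_P-y_k)\|\lesssim\varepsilon\omega\|JR\|_F .$$

*Proof.* In Steps 1 and 2, moments are conditional on $\mathcal F_{j-1}$, and we work on $\Omega_{j-1}$.

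Say that an increment has *type* $(A_j,B_j)$ if it is a centered variable of variance $O(A_j)$ plus a variable of $L^1$ norm $O(B_j)$. The numbers $A_j$ will be nonrandom. If $Z_k=0$ and the increments of $Z_j$ have these types, then
$$\mathbb E|Z_j|\mathbf 1_{\Omega_j}\lesssim\Big(\sum_{k<i\le j}A_i\Big)^{1/2}+\sum_{k<i\le j}\mathbb E\,B_i\mathbf 1_{\Omega_{i-1}}. \tag{15}$$
Indeed, on $\Omega_j$ we have $Z_j=\sum_{k<i\le j}\mathbf 1_{\Omega_{i-1}}(Z_i-Z_{i-1})$, and the centered parts are orthogonal.

**Step 1: Linear increments.** Assumption 1 gives $\|g_j^\top p\|_{L^4}\lesssim\omega\sqrt{\lambda_j}\|p\|$ for every $\mathcal F_{j-1}$-measurable vector $p$. It also gives
$$\|g_j^\top Sg_j-m\lambda_j\|_{L^2}\lesssim\lambda_j\omega_j,\qquad\omega_j:=\omega+|T^{-1}\operatorname{tr}K_{j-1}^{-1}-m| .$$
The denominator in (14) is at least one. So (14) and Hölder's inequality give
$$\|h_j\|_{L^4}+\|h_j^0\|_{L^4}\lesssim q_j,\qquad\|h_j-h_j^0\|_{L^{4/3}}\lesssim\lambda_jq_j\omega_j. \tag{16}$$
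Decompose $\zeta_j=(b_jy_{j-1}-h_j^0g_j)-(h_j-h_j^0)g_j$. The first part is centered, by the choice of $b_j$. Hence
$$p^\top\zeta_j\text{ has type }\big(\alpha_j\omega^2\|p\|^2,\ \alpha_j\omega_j\|p\|\big). \tag{17}$$
In particular, the increments of $\ell^\top y_j$ have type $(\alpha_j\omega^2,\alpha_j\omega_j)$.

**Step 2: Quadratic increments.** Let $p$ be $J(y_{j-1}-y_k)$ stacked above $\iota D^{1/2}v_{j-1}$, and let $Q=SM_{j-1}^\top M_{j-1}S$. By (12), $\|p\|\lesssim\varepsilon$ and $\|Q\|\lesssim1$. By (13),
$$U_j-U_{j-1}=2p^\top M_{j-1}S\zeta_j+\zeta_j^\top Q\zeta_j+\iota\lambda_jh_j^2 .$$
By (17), the first term has type $(\varepsilon^2\alpha_j\omega^2,\alpha_j\omega_j)$. In the other two terms we make four replacements, with the following costs in $L^1$:

- replacing $\zeta_j^\top Q\zeta_j$ by $h_j^2g_j^\top Qg_j$ costs $O(b_jq_j^2+b_j^2)=O(\alpha_j/T)$;
- replacing $g_j^\top Qg_j$ by $\lambda_j\operatorname{tr}Q/T$ costs $O(q_j^2\lambda_j\|Q\|_F/T)=O(\alpha_j\omega)$;
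- replacing $\iota+\operatorname{tr}Q/T$ by $N_{j-1}$ costs $O(\alpha_j/T)$;
- replacing $h_j^2$ by $(h_j^0)^2$ costs $O(\alpha_j\omega_j)$, by (16).

What remains is $N_{j-1}\lambda_j(h_j^0)^2$. Its variance is $O(\lambda_j^3q_j^2/T)=O(\varepsilon^2\alpha_j\omega^2)$, and its mean is
$$N_{j-1}\lambda_jw_j^2\big(a^2\mu_j^2+\lambda_j\|y_{j-1}\|^2/T\big).$$
Compare this with (11). The increments of $U_j-N_kV_j$ therefore have type $(\varepsilon^2\alpha_j\omega^2,\alpha_j\omega_j')$, where
$$\omega_j'=\omega_j+|N_{j-1}-N_kf_{j-1}|+\big|\|y_{j-1}\|^2-\|y_k\|^2-nV_{j-1}\big| .$$

**Step 3: Closing the recursion.** Let $\mathcal E_j$ be the supremum, over admissible tuples, of
$$\mathbb E\big[\big(|\ell^\top(y_j-y_k)|+|U_j-N_kV_j|\big)\mathbf 1_{\Omega_j}\big].$$
It is finite by (12), and $\mathcal E_k=0$. We show that it controls the three random terms in $\omega'_{j+1}$.

First, $T^{-1}\operatorname{tr}K_j^{-1}-m$ is the average of $\ell^\top(y_j-y_k)$ over the standard basis vectors $u=\ell$, with $a=0$. Next,
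$$\|Jy_j\|^2+\iota\|v_j\|_D^2-\|Jy_k\|^2-N_kV_j=2(J^\top Jy_k)^\top(y_j-y_k)+(U_j-N_kV_j). \tag{18}$$
Since $\|RJ^\top Jy_k\|\le1$, the expected absolute value of (18) on $\Omega_j$ is at most $2\mathcal E_j$. For $J=I$ and $\iota=0$, the left side is $\|y_j\|^2-\|y_k\|^2-nV_j$. For general $(J,\iota)$, its average over the standard basis vectors $u$, with $a=0$, is
$$N_j-N_k-N_kf_js_jn=N_j-N_kf_j .$$
Thus $\mathbb E\,\omega_j'\mathbf 1_{\Omega_{j-1}}\lesssim\omega+\mathcal E_{j-1}$.

Now (15) gives
$$\mathcal E_j\le C\varepsilon\omega+C\sum_{k<i\le j}\alpha_i\mathcal E_{i-1}.$$
Because $\sum\alpha_j\lesssim1$, the discrete Gronwall inequality yields $\mathcal E_j\lesssim\varepsilon\omega$. This proves the first claim, and it shows that $\mathbb E\,\omega_j'\mathbf 1_{\Omega_{j-1}}\lesssim\omega$. Applying (15) to Step 2 once more proves the second claim.

**Step 4: The remaining claims.** The increment of $\sum_{k<i\le j}x_i((v_j)_i-aw_i\mu_i)$ is
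$$(SG_{j-1}x)^\top\zeta_j+x_jw_jg_j^\top y_{j-1}+x_j(h_j-h_j^0).$$
By (10), $\|G_{j-1}x\|\lesssim1$. Put $\alpha_j'=\alpha_j+\lambda_jx_j^2$. By (16) and (17), the increment has type $(\alpha_j'\omega^2,\alpha_j'\omega_j)$. Since $\sum\lambda_jx_j^2\le\varepsilon^2$, (15) proves the third claim.

For the last claim, let $g$ be an independent standard Gaussian vector. Then $\|J(y_P-y_k)\|$ is a constant multiple of $\mathbb E_g|g^\top J(y_P-y_k)|$. Apply the first claim to $\ell=J^\top g$, by homogeneity, and use $\mathbb E\|RJ^\top g\|\le\|JR\|_F$. □

### B.5 Final Step

Write $y(\vartheta,a)$ and $v(\vartheta,a)$ for $y_P$ and $v_P$ with $u=\vartheta e$. Both are linear in $(\vartheta,a)$, and $U_P-N_kV_P$ is a quadratic form in $(\vartheta,a)$.

Apply Lemma 4 and Markov's inequality at $(\vartheta,a)=(1,0),(0,1),(1,1)$, to suitable multiples of
$$\ell\in\{e,\ X\mu_{[1:k]},\ X\Lambda_{[1:k]}d_{[1:k]}\},\qquad x\in\{\nu,\ D\nu^w,\ Dd_{[k+1:P]}\},$$
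and to $(J,\iota)\in\{(\eta\Gamma_k^{1/2}X^\top,0),(0,1)\}$. Do this for the given $d$ and for $d=\beta^\circ-\beta^*$. The normalizations are controlled by
$$\|RX\mu_{[1:k]}\|\le\|H\|,\qquad\|RX\Lambda_{[1:k]}d_{[1:k]}\|\le\|H\|\|d\|_\Gamma,\qquad\|\nu^w\|_D\le\varepsilon,\qquad\|d_{[k+1:P]}\|_D\le\|d\|_\Gamma .$$
With probability at least $1-\pi$, the event $\Omega_P$ and all these estimates hold together. By linearity and polarization, the estimates then hold uniformly over bounded $(\vartheta,a)$.

Consider the linear system
$$a=e^\top y(\vartheta,a),\qquad\vartheta=1-\nu^\top v(\vartheta,a). \tag{19}$$
Its coefficients are within $O(\varepsilon\omega)$ of those of the system $a=\chi\vartheta$, $\vartheta=1-\rho a$. The latter has bounded coefficients and determinant $1+\rho\chi\ge1$. So for $T\ge C$, (19) is nonsingular, with solution
$$(\hat\vartheta,\hat a)=(\theta,\theta\chi)+O(\varepsilon\omega).$$

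Let $W=G+e\nu^\top$ and $K=XX^\top+WW^\top+zI=\mathbb F\mathbb F^\top/T+zI$. At this solution, $W^\top y=v$ and
$$Ky=K_Py+\hat aG\nu+(\nu^\top v)e=e .$$
Moreover, $K$ is invertible. Indeed, suppose $Ky'=0$, and put $(\vartheta,a)=(-\nu^\top W^\top y',e^\top y')$. Then $y'=y(\vartheta,a)$, and $(\vartheta,a)$ solves the homogeneous version of (19), so $y'=0$. Hence $\hat\beta=(X^\top y,v)$.

The two blocks of $\Delta=\hat\beta-\beta^\circ$ are therefore
$$\Delta_1=X^\top(y-\hat\vartheta Re)+(\hat\vartheta-\theta)X^\top Re,\qquad\Delta_2=(v-\hat a\nu^w)+(\hat a-\theta\chi)\nu^w .$$
The second term of $\Delta_1$ has $\Gamma_k$-norm $O(\varepsilon\omega\|H\|)$. Together with the norm estimate, this proves (6).

The value of $V_P$ at $(\theta,\theta\chi)$ is $V$, so its value at $(\hat\vartheta,\hat a)$ is $V+O(\varepsilon^2\omega)$. The quadratic estimates now give (7). With (12), they also give
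$$\|\Delta_1\|_{\Gamma_k}^2=V\|H\|_F^2/T+O(\varepsilon^2\omega).$$

The linear estimates give $|\mu_{[1:k]}^\top\Delta_1|+|\nu^\top\Delta_2|\lesssim\varepsilon\omega$ and $|d^\top\Lambda\Delta|\lesssim\|d\|_\Gamma\,\varepsilon\omega$. Since $|d^\top\mu|\le\|d\|_\Gamma$, this proves (8). They also give
$$\|\Delta_2\|_D^2=\|v\|_D^2-V^\circ-2\theta\chi(D\nu^w)^\top\Delta_2=V-V^\circ+O(\varepsilon^2\omega).$$
Consequently,
$$\|\Delta\|_\Gamma^2=\|\Delta_1\|_{\Gamma_k}^2+\|\Delta_2\|_D^2+(\nu^\top\Delta_2)(2\mu_{[1:k]}^\top\Delta_1+\nu^\top\Delta_2)=\mathcal C+O(\varepsilon^2\omega).$$
Finally, $\delta^2(\hat\beta)=\delta^2(\beta^\circ)+2(\beta^\circ-\beta^*)^\top\Gamma\Delta+\|\Delta\|_\Gamma^2$. So (8) with $d=\beta^\circ-\beta^*$ proves (9).

### B.6 Gaussian Tails

Let $Z=[\xi_{k+1},\dots,\xi_P]$ be standard Gaussian, so that $L=2$. Apply Bernstein's inequality for weighted chi-squared sums on a $1/4$-net of the sphere with at most $9^T$ points. With probability at least $1-2e^{-T}$, this gives
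$$\Big\|\frac1T\sum a_j(\xi_j\xi_j^\top-I)\Big\|\lesssim\max_ja_j+\Big(\frac1T\sum a_j^2\Big)^{1/2}. \tag{20}$$
Also, $\|G\nu\|^2$ is $\|\nu\|_D^2/T$ times a chi-squared variable with $T$ degrees of freedom. Let $\mathcal G$ be the set of $Z$ satisfying (10) at $i=P$. By these facts and Lemma 3, $\mathbb P(\mathcal G)\ge1-Ce^{-cT}$ for a suitable $C_*=C_*(\eta)$.

For $Z,Z'\in\mathcal G$, we have $G-G'=\omega(Z-Z')D^{1/2}$. Hence
$$\|GG^\top-G'G'^\top\|+\|(G-G')D^{1/2}\|+\|(G-G')\nu\|\lesssim\varepsilon\omega\|Z-Z'\|_F. \tag{21}$$
Furthermore,
$$y_P-y_P'=-(K_P')^{-1}\big[(GG^\top-G'G'^\top)y_P+a(G-G')\nu\big].$$
By (12), the maps $\ell^\top y_P$, $Jy_P$, $D^{1/2}v_P$ and $\nu^\top v_P$ are thus $O(\varepsilon\omega)$-Lipschitz on $\mathcal G$. Since $U_P\lesssim\varepsilon^2$, the map $U_P$ is $O(\varepsilon^2\omega)$-Lipschitz there.

Extend each of the four scalar errors in Lemma 4 from $\mathcal G$ to all $Z$, keeping its Lipschitz constant. Take $\pi=0.1$ in that lemma. By Markov's inequality, the median of each extension is at most a constant times the bound in the lemma.

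A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Chapter 10). So, with probability at least $1-Ce^{-t}$, the estimates used in Section B.5 hold with $\omega\sqrt t$ in place of $\omega$. The norm estimate holds in the stronger form $O(\varepsilon\omega(\|JR\|_F+\sqrt t))$.

For $t\le cT$, system (19) is still nonsingular. The rest of Section B.5 is deterministic and applies on $\mathcal G$ without change. □

## C Proof of Corollary 1

Suppose $\varepsilon_\Sigma\le1/4$. The right side of the first equation in (2) equals
$$\kappa_0-\tau+\frac1T\sum\frac{\lambda_j^2}{\lambda_j+\kappa_0}.$$
This is at least $z$ at $\kappa_0=\bar z$, and at most $z$ at $\kappa_0=\bar z/2$. So a solution lies between these values. The second expression in (2) is then at most $\sigma^2/\kappa_0^2\le1/4$. Since $\|\nu\|^2\le C_{\rm NA}\lambda_{k+1}$, regularity holds and $\varepsilon\asymp\varepsilon_\Sigma$.

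By Cauchy–Schwarz, $\Gamma\preceq(1+C_{\rm NA})\Lambda$. Hence
$$\|H\|^2\lesssim\big\|\Lambda_{[1:k]}^{1/2}(X^\top X+\kappa I)^{-1}\Lambda_{[1:k]}^{1/2}\big\| .$$
This is bounded if $\bar z\gtrsim\lambda_1$.

For the case $k\le T/2$, recall that an $N\times k$ standard Gaussian matrix has all singular values within $\sqrt k+h$ of $\sqrt N$, with probability at least $1-2e^{-h^2/2}$ (Vershynin, 2010, Corollary 5.35). Apply this to the demeaned sample, with $N=T-1$. It gives
$$X^\top X\succeq X^\top(I-ee^\top)X\succeq c\Lambda_{[1:k]}$$
with probability at least $1-2e^{-cT}$. Theorem 1 therefore applies in both cases.

The top block of $\beta^\circ-\hat\beta^{\rm PC}(\bar z)$ is
$$X^\top R\big[(\theta-1)e+(\bar z-\kappa)(XX^\top+\bar zI)^{-1}e\big].$$
Here $0\le1-\theta\le\|\nu\|^2/\kappa_0$ and $0\le\bar z-\kappa\le\sigma^2/\kappa_0$. The bottom block has $D$-norm at most $\|\nu\|_D/\kappa_0$. Thus
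$$\|\beta^\circ-\hat\beta^{\rm PC}(\bar z)\|_\Gamma\lesssim\lambda_{k+1}/\bar z+\sigma^2/\bar z^2. \tag{22}$$
Combining (22) with (6) and (7) at $t=cT$, and using $V\lesssim\varepsilon^2$, proves (1).

For (b), use $\sigma^2\le\lambda_{k+1}\tau$ and $\bar z\ge\tau/2$. These give $\varepsilon_\Sigma\le4\sqrt{T/r}\le1/4$. They also show that both $\mathcal C$ and the right side of (22) are $O(T/r)$. Finally, $\delta(\beta^\circ)\lesssim1$, because $\|\beta^*\|_\Gamma\le1$ and $\|\beta^\circ\|_\Gamma\lesssim\|H\|+\varepsilon$. The claims follow from (6), (9) and (22). □

## D Proof of Theorem 2

By Corollary 1, $\varepsilon\asymp\sigma$. We use $G$, $Z$ and $\omega$ as in Appendix B, without rescaling, and abbreviate $\mu_{[1:k]}$ to $\mu$. Put
$$\bar R=(XX^\top+I)^{-1},\quad\bar y=\bar Re,\quad A=X^\top\bar R,\quad\bar b=Ae,\quad\ell=A^\top(\Gamma_k\bar b-\mu).$$

**Step 1: The top factors.** Take $k/T$ small and $T$ large. By the Gaussian singular value bound in Appendix C, with probability at least $0.99$, both $\|X^\top X-\Gamma_k\|$ and $\|X^\top e-\mu\|$ are below any prescribed constant.

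Since $\Gamma_k=I+\mu\mu^\top$, the vector $\bar b$ is then close to $\mu/3$, and $\Gamma_k\bar b-\mu$ is close to $-\mu/3$. All singular values of $A$ lie in $[0.4,0.5]$, and $\|\bar y\|\ge1/4$. Hence $\|A\|_F\gtrsim\sqrt k$ and $\|\ell\|\gtrsim1$. Fix such an $X$.

**Step 2: Expansion.** Let $E=GG^\top-\tau I$ and $K=\bar R^{-1}+E$. By (20), the set $\{\|E\|+\|GD^{1/2}\|\le C\sigma\}$ has probability at least $1-4e^{-T}$. On it, $\|K^{-1}\|\le2$ for small $\sigma$. The resolvent identity gives
$$\hat\beta_{[1:k]}=\bar b-AE\bar y+\mathcal R_1,\qquad\delta^2(\hat\beta)=\delta^2\big((\bar b,0)\big)-2\ell^\top E\bar y+\mathcal R_2,$$
where $\mathcal R_1=AEK^{-1}E\bar y$ and
$$\mathcal R_2=2(\Gamma_k\bar b-\mu)^\top\mathcal R_1+\|\hat\beta_{[1:k]}-\bar b\|_{\Gamma_k}^2+\|D^{1/2}G^\top K^{-1}e\|^2 .$$
As in (21), the matrices $E$ and $GD^{1/2}$ are $O(\sigma\omega)$-Lipschitz in $Z$ on this set. Their norms are $O(\sigma)$. Hence $\mathcal R_1$ and $\mathcal R_2$ are $O(\sigma^2\omega)$-Lipschitz there.

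Extend each coordinate to all $Z$ with the same Lipschitz constant. By the Gaussian Poincaré inequality, each extension has variance $O(\sigma^4\omega^2)$. So, with probability at least $0.97$, the remainders lie within $C\sigma^2\omega\sqrt k$ and $C\sigma^2\omega$, respectively, of quantities that depend only on $X$.

**Step 3: Anticoncentration.** For every fixed $x\in\mathbb R^T$,
$$\operatorname{Var}(x^\top E\bar y)=\sigma^2\omega^2\big(\|x\|^2\|\bar y\|^2+(x^\top\bar y)^2\big).$$
So, for any fixed $b_0$ and $q_0$,
$$\mathbb E\|AE\bar y-b_0\|^2\gtrsim\sigma^2\omega^2k,\qquad\mathbb E(2\ell^\top E\bar y-q_0)^2\gtrsim\sigma^2\omega^2 .$$
Both integrands are polynomials of degree four in $Z$. For such a polynomial $f$, Carbery and Wright (2001, Theorem 8) give $\mathbb P(|f|\le h\,\mathbb E|f|)\le Ch^{1/4}$ for all $h>0$. Therefore, with probability at least $0.98$,
$$\|AE\bar y-b_0\|\ge c'\sigma\omega\sqrt k,\qquad|2\ell^\top E\bar y-q_0|\ge c'\sigma\omega,$$
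for a universal $c'>0$.

Choose $b_0$ and $q_0$ to absorb $b(X)$, $q(X)$, and the terms of Step 2 that depend only on $X$. For small $\sigma$, the remaining errors in Step 2 are at most half of these lower bounds. The failure probabilities sum to less than $0.1$. □

## E Proof of Proposition 1

In the limit, the first equation of (2) reads $z=\kappa_0-\gamma\kappa_0/(1+\kappa_0)$, and the second expression is $\gamma/(1+\kappa_0)^2$. The latter is below one exactly when $\kappa_0>\sqrt\gamma-1$. On that range, $z$ increases from $-(\sqrt\gamma-1)^2$ to infinity. The first claim follows by continuity.

For the second claim, let $A=\mathbb F\mathbb F^\top/T$. Almost surely, for every $h>0$,
$$\delta^2(\hat\beta)=e^\top A(A+zI)^{-2}e\ge e^\top f_h(A)e,\qquad f_h(x)=\min\{h,\ x/(x+z)^2\}.$$
By rotational invariance, $e^\top f_h(A)e-T^{-1}\operatorname{tr}f_h(A)\to0$ in probability. By Marchenko and Pastur (1967), the spectral distribution of $A$ converges to a law with a continuous positive density on $((\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2)$.

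This interval contains $-z$, so the integral of $f_h$ under the limiting law tends to infinity with $h$. Thus $\delta(\hat\beta)\to\infty$ in probability. On the other hand, $\delta(\hat\beta^{\rm PC}(\bar z))\le1/(2\sqrt{\bar z})$ and $\varepsilon_\Sigma\to(1+\sqrt\gamma)/(z+\gamma)$, and both are bounded. □
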